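# Flattening Monotonic Chains with the Optimal Order of Parameters using Deep Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how large a ReLU network must be to compute exactly the intrinsic coordinates of a *monotonic chain*, a piecewise linear manifold made of $K$ segments of dimension $m$ in $\mathbb R^d$. Basri and Jacobs used one hidden layer with $K+m-1$ units and about $dK$ parameters, close to the number of degrees of freedom of the chain. We show that deeper networks need far less. Every monotonic chain is flattened by a fully connected network with $O(m(d+K))$ parameters, only $O(m(K+m))$ of which are non-zero. Under a separation condition on the chain, eight hidden layers and $O(\sqrt{m(K+m)})$ units suffice. For $K\ge m$ these three bounds are optimal in the worst case, up to absolute constants, among networks of any depth. For strictly monotonic chains with $K\ge m$, order $dK$ is instead the worst-case price of removing small normal noise exactly. We then extend the bound on non-zero parameters to a class of non-monotonic chains.

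## 1. Introduction

High-dimensional data often has few intrinsic degrees of freedom. If the early layers of a network can recover them cheaply, the later layers can work in a much smaller space. It is therefore natural to ask what this recovery costs, and whether the cost is governed by the dimension of the data or by that of the space around it.

Basri and Jacobs (2016) studied this question for monotonic chains. They flattened any such chain exactly with $K+m-1$ hidden units and $(d+m+1)(K+m-1)$ parameters. Specifying the chain itself takes about $dK$ numbers, so they regarded their network as nearly optimal. However, one network can flatten many different chains, and this count is not a lower bound for flattening. We determine the true order. Each additional segment costs about $m$ parameters rather than $d$.

We first flatten an arbitrary monotonic chain with a network of width $O(m)$. It has $O(m(d+K))$ parameters, of which $O(m(K+m))$ are non-zero (Theorem 1). Both orders are optimal in the worst case, the second for $K\ge m$ (Theorem 2). We then consider monotonic chains in which deleting any $m$ consecutive segments leaves two parts that a hyperplane strictly separates. For these we obtain the same order of non-zero parameters with eight hidden layers and an optimal $O(\sqrt{m(K+m)})$ units (Theorem 3).

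We next turn to noise. For a chain of total curvature $T$, Basri and Jacobs bound the amplification of small normal noise by $e^{cT}$, where $c$ depends on the separating hyperplanes and can be arbitrarily large. For strictly monotonic chains we reduce this factor to any $0<\epsilon\le1$ with $O(m(K+d+dT/\epsilon))$ non-zero parameters. Reducing it to zero costs $\Theta(dK)$ in the worst case when $K\ge m$ (Theorems 4 and 5). Finally, we treat a class of non-monotonic chains that includes all simple polygonal arcs and the polygonal Swiss Roll (Theorem 6).

## 2. Prior Work

The closest work is that of Basri and Jacobs (2016), whose formula (2) below is our starting point. They also noted that an extra linear layer saves parameters when the whole chain lies in a low-dimensional subspace. We need no such subspace.

Many papers approximate smooth functions on manifolds at rates set by the intrinsic dimension (Shaham et al., 2018; Chen et al., 2019; Schmidt-Hieber, 2019). Several reduce the dimension with a random linear map (Cai et al., 2018; Lin et al., 2018; Karnik et al., 2022), and Lerma Pineda and Petersen (2022) study robustness to ambient noise. We too use a generic projection, as in Whitney's embedding theorem and in sampling from unions of subspaces (Lu and Do, 2008). Projection alone does not settle our problem, because it can destroy monotonicity.

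Another line of work represents piecewise linear functions exactly. Brunck et al. (2026) show that two hidden layers always suffice. Size bounds are known in terms of the number of pieces (Chen et al., 2022; Zanotti, 2025) or simplices (He et al., 2020; Schonsheck et al., 2019; Calegari, 2025). These do not give $O(m)$ parameters per segment. Storing a separate affine chart for each segment already takes order $m^2$, even after projection.

We borrow several devices. Hanin (2019) builds narrow networks from running maxima and differences of convex functions. In one variable, $K$ breakpoints can be produced by $O(\sqrt K)$ units (Shen et al., 2019; Daubechies et al., 2022). Lu et al. (2021) remove transition zones by taking the median of three shifted constructions. Nagler (2026) gives a recent account of the last two techniques. Our subspace test is a fingerprint in the sense of Freivalds (1977), and our lower bounds are a form of the usual dimension count. The basis in Section 6 is a simple case of the interval decomposition used in zigzag persistence (Carlsson and de Silva, 2010).

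## 3. Monotonic Chains with Few Parameters

Let $d>m\ge1$. A *chain* is a union $\mathcal C=S_1\cup\dots\cup S_K\subset\mathbb R^d$. Each *segment* $S_k$ is a compact set with non-empty interior in an $m$-dimensional affine subspace $A_k$. Each *crease* $S_k\cap S_{k+1}$ has an affine hull of dimension $m-1$. The chain comes with a *flattening* $\varphi:\mathcal C\to\mathbb R^m$, which is an isometry on each segment. A network *flattens* the chain if it equals $\varphi$ on $\mathcal C$. Each new segment adds at most one dimension, so

$$\dim\operatorname{aff}(S_i\cup\dots\cup S_j)\le m+j-i. \tag{1}$$

**Definition:** A chain is *monotonic* if there are affine functions $h_1,\dots,h_{K-1}$ such that $h_k\le0$ on $S_1,\dots,S_k$, $h_k\ge0$ on $S_{k+1},\dots,S_K$, and $h_k$ is not identically zero on $S_{k+1}$. It is *strictly monotonic* if, in addition, $h_k$ is not identically zero on $S_k$ and has no zero on $S_j$ for $j\notin\{k,k+1\}$.

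Our networks have one or more hidden layers with activation $[z]_+=\max(z,0)$, an affine output layer, and no skip connections. Inputs come from a bounded neighborhood of $\mathcal C$. One unit with a large bias can therefore carry a quantity through a layer. All constants in $O(\cdot)$ are absolute.

We recall the construction of Basri and Jacobs. Let $\ell_1$ be an affine map that equals $\varphi$ on $S_1$. If $\ell_k=\varphi$ on $S_k$, then $\varphi-\ell_k$ is affine on $S_{k+1}$ and vanishes on the crease. It therefore equals $b_kh_k$ on $S_{k+1}$ for some $b_k\in\mathbb R^m$. Setting $\ell_{k+1}=\ell_k+b_kh_k$ gives

$$\varphi=\ell_1+\sum_{k=1}^{K-1}b_k[h_k]_+\quad\text{on }\mathcal C. \tag{2}$$

The cost of (2) lies in the $d$ coefficients of each $h_k$. We will avoid evaluating these functions on the input itself.

**Theorem 1.** *Every monotonic chain is flattened by a network with $\lceil K/m\rceil+2$ hidden layers of width at most $7m+2$. Counted as fully connected, it has at most*
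$$3m(d+1)+(\lceil K/m\rceil+2)(7m+3)^2=O(m(d+K))$$
*parameters. Only $O(m(K+m))$ of them are non-zero.*

We first show that a few linear measurements provide coordinates on each short run of segments, and also test whether a point lies in its hull. A *retraction* onto an affine subspace $V$ is an affine map $\rho:\mathbb R^d\to V$ that fixes every point of $V$.

**Lemma 1.** *(a) Given finitely many affine subspaces of $\operatorname{aff}\mathcal C$ of dimension at most $p$, there is a linear map $P:\mathbb R^d\to\mathbb R^p$ that is injective on each. Hence each has a retraction that is an affine function of $Px$.*

*(b) Given finitely many affine maps $\rho:\mathbb R^d\to\operatorname{aff}\mathcal C$, there is a linear map $Q:\mathbb R^d\to\mathbb R^{m+1}$ such that, for each of them,*
$$\|x-\rho x\|\le\|Q(x-\rho x)\|_1\quad\text{for all }x\in\mathcal C.$$

*Both maps can be chosen to read at most $K+m-1$ input coordinates.*

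*Proof.* An affine subspace of dimension $n$ projects injectively onto some $n$ coordinates. By (1), we may thus identify $\operatorname{aff}\mathcal C$ with its projection onto at most $K+m-1$ coordinates.

The matrices with $p$ rows that fail to be injective on a given subspace of dimension at most $p$ form a null set. This proves (a).

For (b), the vectors $x-\rho x$ with $x\in A_k$ span a linear space of dimension at most $m+1$, parallel to $\operatorname{aff}\mathcal C$. Choose $Q$ injective on all these finitely many spaces, and multiply it by a large constant. ∎

*Proof of Theorem 1.* Cut the chain into $B=\lceil K/m\rceil$ *groups* of $m$ consecutive segments, the last possibly shorter. Their hulls have dimension at most $2m-1$. Lemma 1 gives retractions $\rho_1,\dots,\rho_B$ onto these hulls and a vector $y=(Px,Qx)\in\mathbb R^{3m}$. Both $\rho_\beta x$ and $e_\beta=Q(x-\rho_\beta x)$ are affine functions of $y$.

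Next we make the target convex. Choose $\lambda\ge\|b_k\|_\infty$ for all $k$, so that $\gamma_k=(\lambda,\,b_k+\lambda\mathbf 1)\in\mathbb R^{m+1}$ has non-negative entries. Put

$$G=\Gamma+\sum_k\gamma_k[h_k]_+,\qquad \Gamma=(\kappa,\ \ell_1+\kappa\mathbf 1),$$

with $\kappa$ large enough that $G\ge0$ on $\mathcal C$. By (2), subtracting the first coordinate of $G$ from each of the others gives $\varphi$. It thus suffices to compute $G$. Inequalities and maxima below are taken coordinatewise.

If group $\beta$ consists of $S_i,\dots,S_j$, let

$$G_\beta=\Gamma+\sum_{k<i}\gamma_kh_k+\sum_{i\le k<j}\gamma_k[h_k]_+ .$$

Since $\gamma_k\ge0$, we have $G_\beta\le G$ everywhere. By monotonicity, equality holds on group $\beta$. Let $\Lambda$ be a Lipschitz constant for all coordinates of all the $G_\beta$, and define

$$\widehat G_\beta(x)=G_\beta(\rho_\beta x)-\Lambda\|e_\beta\|_1\mathbf 1 .$$

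For $x\in\mathcal C$, Lemma 1(b) gives

$$\widehat G_\beta(x)\le G_\beta(\rho_\beta x)-\Lambda\|x-\rho_\beta x\|\mathbf 1\le G_\beta(x)\le G(x).$$

If $x$ lies in group $\beta$, then $\rho_\beta x=x$ and equality holds throughout. Hence

$$G=\max(0,\widehat G_1,\dots,\widehat G_B)\quad\text{on }\mathcal C. \tag{3}$$

We compute (3) one group at a time. Put $\mu_0=0$, $\nu_\beta=[\widehat G_\beta-\mu_{\beta-1}]_+$ and $\mu_\beta=\mu_{\beta-1}+\nu_\beta$, so that $\mu_B=G$ on $\mathcal C$. Hidden layer $0$ holds $y$. For $1\le\beta\le B+1$, layer $\beta$ holds those of the following quantities that are defined:

- $y$, using $3m$ units;
- $[h_k(\rho_\beta x)]_+$ for the creases inside group $\beta$, using at most $m-1$ units;
- $[e_\beta]_+$, $\nu_{\beta-1}$ and $\mu_{\beta-2}$, using $m+1$ units each.

Since $|z|=2[z]_+-z$, the vector $\widehat G_\beta$ is an affine function of layer $\beta$. So is $\mu_{\beta-1}$. Each layer can therefore be computed from the previous one, and $\mu_B$ is an affine function of the last.

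The width is at most $7m+2$, which gives the fully connected count. Layer $0$ has at most $3m(K+m)$ non-zero parameters, and the rest of the network has $O(m^2B)=O(m(K+m))$. ∎

For example, when $m=2$, $d=10^4$ and $K=10^3$, the fully connected count falls from over $10^7$ to under $2.1\times10^5$. We may also evaluate (3) by a binary tree of maxima. This gives depth $O(1+\log K)$ with the same order of non-zero parameters.

We now show that these sizes cannot be improved in order.

**Theorem 2.** *For all $K$ and $d>m$ there is a strictly monotonic chain with the following property. Every network $\mathbb R^d\to\mathbb R^m$, of any depth, that is an isometry on each segment has at least $mK$ non-zero weights and at least $\max(m,\frac12\sqrt{mK})$ hidden units. Counted as fully connected, it has at least $m(d+K)/2$ weights.*

*Proof.* We build the chain in the first $m+1$ coordinates, as a graph over the box $[0,K]\times[0,1]^{m-1}$. Fix $\eta>0$ and let

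$$f_k(u)=s_k^Tu-\eta k(k-1)/2,\qquad h_k=(f_{k+1}-f_k)/\eta .$$

Choose $s_1,\dots,s_K\in\mathbb R^m$ so that their $mK$ entries are algebraically independent over $\mathbb Q$. Such choices are dense. We may therefore take $s_k$ so close to $(\eta k,0,\dots,0)$ that $|h_k(u)-(u_1-k)|<1/4$ on the box.

Let $S_k$ be the graph of $f_k$ over the part of the box where $h_{k-1}\ge0\ge h_k$, omitting $h_0$ and $h_K$. Since $h_k>h_{k+1}+1/2$, this chain is strictly monotonic. For small $\eta$ it unfolds without overlap, because the unfolding, as a function of $u$, has derivative uniformly close to the identity.

Take a network that is isometric on each segment, and delete its last $d-m-1$ inputs, which vanish on the chain. Suppose $W$ non-zero weights remain. They generate a field $\mathbb F$ of transcendence degree at most $W$ over $\mathbb Q$. On the inputs that share an activation pattern, the network is affine, and its linear part has entries in $\mathbb F$.

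Fix $k$. Some pattern occurs on a subset of $S_k$ of positive $m$-dimensional measure. Its linear part $J$, an $m\times(m+1)$ matrix, is then isometric on the directions of $S_k$. So the quadratic form $q(v)=\|Jv\|^2-\|v\|^2$ satisfies $q(u,s_k^Tu)=0$ for all $u$. Also $q\ne0$, since $J$ has a non-trivial kernel.

Consider all $s\in\mathbb C^m$ for which $q(u,s^Tu)$ vanishes identically. Each gives a linear factor $v_{m+1}-\sum_{i\le m}s^{(i)}v_i$ of $q$, so there are at most two. They are the solutions of a polynomial system over $\mathbb F$, and a system with finitely many complex solutions has only algebraic ones. Thus the entries of every $s_k$ are algebraic over $\mathbb F$, and $W\ge mK$.

The network is injective on $S_1$, so its first hidden layer has at least $m$ units. The fully connected count is therefore at least $\max(md,mK)$.

Finally, suppose there are $U\ge m$ hidden units. The remaining weights are edges of a bipartite graph, between even and odd layers, on $U+2m+1\le4U$ vertices. Hence $mK\le4U^2$. ∎

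## 4. Constant Depth and Few Units

Theorem 2 leaves room for networks with far fewer units than segments. We now attain its bound under one further condition.

**Definition:** A chain is *separated* if, for every $k\le K-m-1$, some hyperplane strictly separates $S_1\cup\dots\cup S_k$ from $S_{k+m+1}\cup\dots\cup S_K$.

Every strictly monotonic chain is separated, by $h_k+h_{k+1}$. So is every monotonic chain in which no point lies on $m+1$ consecutive hyperplanes $\{h_k=0\}$, by $h_k+\dots+h_{k+m}$. The condition excludes, for example, a long fan of triangles with a common apex.

**Theorem 3.** *Every separated monotonic chain is flattened by a network with eight hidden layers, $O(\sqrt{m(K+m)})$ units and $O(m(K+m))$ non-zero parameters.*

The idea is to arrange short runs of segments in a square array. Units belong to rows and columns, and the weights joining a row to a column store the geometry of one run.

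*Proof.* **Three overlapping parts.** Form groups of $m$ segments as before. For $t\in\{0,1,2\}$, delete the groups whose number is congruent to $t$ modulo 3, and let $Z$ be the union of the remaining segments. We will build a subnetwork with six hidden layers that equals $\varphi$ on $Z$. If $Z$ is empty, it outputs zero.

Every segment survives for two values of $t$, so the coordinatewise median of the three subnetworks equals $\varphi$ on $\mathcal C$. The median takes two more layers. Indeed, with $\mathrm{lo}=u-[u-v]_+$ and $\mathrm{hi}=v+[u-v]_+$,

$$\operatorname{med}(u,v,w)=\mathrm{lo}+[w-\mathrm{lo}]_+-[w-\mathrm{hi}]_+ .$$

Fix $t$. The surviving segments form maximal runs $Z_1,\dots,Z_B$, which we call *blocks*. Each has at most $2m$ segments, and $B\le\lceil K/m\rceil$. Exactly $m$ segments are deleted between consecutive blocks. So for $\beta<B$ there is an affine function $g_\beta$ that is negative on $Z_1,\dots,Z_\beta$ and positive on the later blocks. Put $g_0=1$ and $g_B=-1$.

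Divide the blocks into $n$ non-empty *rows* of consecutive blocks, the longest having $n'$ blocks. Write $Y_a$ for the union of row $a$ and $Z_{a,c}$ for its $c$-th block.

**Coordinates.** The hull of a block has dimension at most $3m-1$. Lemma 1(a) gives a map $P$ and retractions onto these hulls.

The hull of row $a$ has some dimension $d_a$, and it has a retraction that reads only $d_a$ input coordinates. By (1),

$$\sum_a d_a\le K+mn. \tag{4}$$

Apply Lemma 1(b) to all block and row retractions, and let $y=(Px,Qx)\in\mathbb R^{4m}$.

For a block $Z_{a,c}=S_i\cup\dots\cup S_j$ with retraction $\rho$, the *local formula*

$$F_{a,c}(x)=\ell_i(\rho x)+\sum_{i\le k<j}b_k[h_k(\rho x)]_+$$

equals $\varphi$ on the block. It is a linear combination, with vector coefficients, of $O(m)$ ReLUs of affine functions of $y$.

**Gates.** Let $Y=Z_\beta\cup\dots\cup Z_{\beta'}$ be a row or a block, with retraction $\rho$. Define

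$$\pi_Y(x)=\|Q(x-\rho x)\|_1+[-g_{\beta-1}(\rho x)]_++[g_{\beta'}(\rho x)]_+ .$$

This is a sum of $2m+4$ ReLUs, and it vanishes on $Y$. Let $x\in Z\setminus Y$. If the first term vanishes at $x$, then $\rho x=x$, so one of the other two terms is positive. Since $Z\setminus Y$ is compact, we can rescale $\pi_Y$ to be at least 1 there.

We use these gates through the switch

$$\operatorname{sw}(z,\pi)=[z+M(1-2\pi)]_+-[M(1-2\pi)]_+ . \tag{5}$$

If $|z|\le M/2$, it equals $z$ when $\pi\le1/4$ and $0$ when $\pi\ge3/4$. We apply it to vectors entrywise, choosing $M$ large enough in each layer.

**The network.** For each block choose matrices $L_{a,c}$ and $D_{a,c}$, padded with zeros to common sizes $O(m)\times O(m)$, such that the vector $w=[L_{a,c}(y,1)]_+$ has two properties. Its first $2m+4$ entries sum to $\pi_{Z_{a,c}}(x)$, and $D_{a,c}w=F_{a,c}(x)$. For empty positions of the array, both matrices are zero. The layers are as follows.

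1. Compute $y$ and, for each row, the $m+3$ numbers $Q\rho x$, $g_{\beta-1}(\rho x)$ and $g_{\beta'}(\rho x)$.
2. Compute the row gates $\pi_{Y_a}$, and carry $y$. The row gates are carried forward from here.
3. For each row, compute $\hat y_a=\operatorname{sw}((y,1),\pi_{Y_a})$.
4. For each column, compute $w_c=[\sum_aL_{a,c}\hat y_a]_+$.
5. For each column, compute $\hat w_c=\operatorname{sw}(w_c,\sigma_c)$, where $\sigma_c$ is the sum of the first $2m+4$ entries of $w_c$.
6. For each row, compute $\operatorname{sw}(\sum_cD_{a,c}\hat w_c,\pi_{Y_a})$. The output is the sum over rows.

Let $x$ lie in a sufficiently small neighborhood of $Z_{a,c}$. Then the gates of $Y_a$ and $Z_{a,c}$ are at most $1/4$, and all other gates are at least $3/4$. Only row $a$ passes layer 3, so $w_{c'}=[L_{a,c'}(y,1)]_+$ for every $c'$.

For $c'\ne c$, either position $(a,c')$ is empty and $w_{c'}=0$, or $\sigma_{c'}=\pi_{Z_{a,c'}}(x)\ge3/4$. So only column $c$ passes layer 5. Only row $a$ passes layer 6. We conclude that

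$$\text{the subnetwork equals }F_{a,c}\text{ on a neighborhood of }Z_{a,c}\text{ in }\mathbb R^d. \tag{6}$$

**Size.** By (4), layer 1 has $O(m(K+m)+m^2n)$ non-zero parameters. The later layers have $O(m^2)$ for each row, each column and each block. Since $n,n'\le B\le\lceil K/m\rceil$, the total is $O(m(K+m))$ for any division into rows. There are $O(m(n+n'))$ units, and taking $n,n'\le\lceil\sqrt B\rceil$ completes the proof. ∎

## 5. Error Analysis

We now move the input off the chain. We say that a network $\Phi$ that flattens $\mathcal C$ has *error factor* $\epsilon$ if

$$\|\Phi(p_0+\delta)-\varphi(p_0)\|\le\epsilon\|\delta\|$$

for every $p_0$ in the relative interior of a segment $S_k$ and every sufficiently small $\delta\perp S_k$. How small $\delta$ must be may depend on $p_0$ and on the network. Basri and Jacobs make a restriction of the same kind, requiring $p_0$ and $p_0+\delta$ to activate the same units.

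Write $\varphi(x)=X_k^Tx+\text{const}$ on $S_k$, where the columns of $X_k$ are an orthonormal basis parallel to $S_k$. If $e$ is a unit normal to the flattened $k$-th crease, then $X_{k+1}-X_k$ vanishes on $e^\perp$. Let $\theta_k$ be the angle between $X_ke$ and $X_{k+1}e$. Then

$$\operatorname{rank}(X_{k+1}-X_k)\le1,\qquad\|X_{k+1}-X_k\|\le\theta_k. \tag{7}$$

The *total curvature* is $T=\sum_k\theta_k$.

Section 5.1 shows that controlling the error forces some dependence on $d$. Section 5.2 shows that, for strictly monotonic chains, this dependence is additive when $T/\epsilon$ is bounded.

### 5.1 Worst-case error

**Theorem 4.** *(a) A network that flattens a line segment parallel to $(1,\dots,1)$ with error factor $\epsilon$ has at least $d/(1+\epsilon^2)$ non-zero weights.*

*(b) For all $K$ and $d>m$ there is a strictly monotonic chain for which error factor $0$ requires at least $(d-m)K$ non-zero weights, at any depth.*

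*Proof.* (a) Suppose the network reads $n$ coordinates. We may assume $1\le n<d$. Let $\delta$ equal $t/\sqrt d$ on these coordinates and $-tn/((d-n)\sqrt d)$ on the others. Then $\delta$ is normal to the segment, and $\|\delta\|^2=t^2n/(d-n)$. The network cannot distinguish $\delta$ from a step of length $t$ along the segment, so its error is $t$. Hence $1\le\epsilon^2n/(d-n)$, which is the claim.

(b) Take the graph over $[0,K]\times[0,1]^{m-1}$ of a continuous function of $u_1$ with slope $s_k\in\mathbb R^{d-m}$ on $[k-1,k]$. Choose the entries of the $s_k$ algebraically independent. The functions $h_k=u_1-k$ show that the chain is strictly monotonic.

With error factor $0$, Fubini's theorem shows that the network equals $X_k^Tx+\text{const}$ on a set of positive $d$-dimensional measure. So $X_k^T$ is the linear part for some activation pattern, and its entries lie in the field $\mathbb F$ generated by the weights. The only vector in its row space whose first $m$ coordinates are $(1,0,\dots,0)$ is $(1,0,\dots,0,s_k)$. Hence all entries of all the $s_k$ lie in $\mathbb F$, which must have transcendence degree at least $(d-m)K$. ∎

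### 5.2 Bounds on error

**Theorem 5.** *Let $\mathcal C$ be strictly monotonic, with total curvature $T$.*

*(a) One hidden layer of $2(K-1)+m$ units flattens $\mathcal C$ with error factor $0$.*

*(b) For $0<\epsilon\le1$, a network with eight hidden layers and*
$$O\big(m(K+d)+d\min(mT/\epsilon,\,K)\big)$$
*non-zero parameters flattens $\mathcal C$ with error factor $\epsilon$.*

*Proof.* We first show how to prescribe the derivative next to each segment of a run $S_i,\dots,S_j$. Let $\psi_k:\mathbb R^d\to\mathbb R^m$ be affine maps with $\psi_k=\varphi$ on $S_k$. Suppose the linear part of $\psi_{k+1}-\psi_k$ has rank $r_k$. This difference vanishes on the crease, so

$$\psi_{k+1}-\psi_k=\sum_{l=1}^{r_k}u_{k,l}\,z_{k,l},$$

where $u_{k,l}\in\mathbb R^m$ and the $z_{k,l}$ are scalar affine functions that vanish on the crease.

On each of $A_k$ and $A_{k+1}$, the function $z_{k,l}$ is a multiple of $h_k$. On the other segments $|h_k|$ is bounded away from zero. Hence $|z_{k,l}|\le\frac M2|h_k|$ on $\mathcal C$ for some $M>0$. For any affine map $\rho$ that fixes the run pointwise, put

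$$F(x)=\psi_i(x)+\sum_{i\le k<j}\sum_l u_{k,l}\Big([z_{k,l}(x)+Mh_k(\rho x)]_+-[Mh_k(\rho x)]_+\Big). \tag{8}$$

On a segment $S_n$ of the run, the bracket equals $z_{k,l}$ for $k<n$ and $0$ for $k\ge n$. So $F=\psi_n=\varphi$ there.

At a relative interior point $p_0$ of $S_n$, no $h_k$ vanishes. The inequalities $|z_{k,l}(x)|<M|h_k(\rho x)|$ and the signs of the $h_k(\rho x)$ therefore persist near $p_0$. Thus $F=\psi_n$ on a neighborhood of $p_0$ in $\mathbb R^d$.

(a) Apply (8) to the whole chain, with $\rho$ the identity and with $X_k^T$ as the linear part of $\psi_k$. By (7), $r_k\le1$, which gives the stated number of units. The error is $X_k^T\delta=0$.

(b) We modify each subnetwork of Theorem 3. Scan its blocks in order, keeping a *reference block*, initially the first. Let $\Pi$ be the orthogonal projection onto the directions of the hull of the reference block. Keep the reference if $\|(I-\Pi)X_k\|\le\epsilon/2$ for every segment of the next block. Otherwise that block becomes the reference, and then $(I-\Pi)X_k=0$ on it. Let the rows be the runs of blocks that share a reference.

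Suppose $S_k$ causes a change, and $S_j$ is the last segment of the old reference block. By (7),

$$\epsilon/2<\|(I-\Pi)(X_k-X_j)\|\le\theta_j+\dots+\theta_{k-1}.$$

These index ranges are disjoint for different changes. There are therefore at most $1+\min(2T/\epsilon,K/m)$ rows.

For each segment, use the projection $\Pi$ of its row and give $\psi_k$ the linear part

$$J_k=(X_k^T\Pi X_k)^{-1}X_k^T\Pi .$$

The inverse exists because $X_k^T\Pi X_k\succeq(1-\epsilon^2/4)I\succeq\frac34I$. Since $J_kX_k=I$, we can choose the constant term so that $\psi_k=\varphi$ on $S_k$. For $\delta\perp S_k$ we have $X_k^T\Pi\delta=-X_k^T(I-\Pi)\delta$, so

$$\|J_k\delta\|\le\tfrac23\epsilon\|\delta\|.$$

Within a block, the rows of $J_{k+1}-J_k$ lie in the sum of the ranges of $\Pi X_k$ and $\Pi X_{k+1}$. This space has dimension at most $m+1$. The rows are orthogonal to the image under $\Pi$ of the crease directions, which is an $(m-1)$-dimensional subspace of it. Hence $r_k\le2$.

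Now use (8), with the retraction of the block, as the local formula. It combines $O(m)$ ReLUs of affine functions of $y$ and $\Pi x$. In layer 1 we also compute the at most $3m-1$ coordinates of $\Pi x$ for each row, and in layer 3 we switch them along with $y$. This adds $O(md)$ parameters per row, which gives the stated size.

By (6), near a relative interior point of a segment, two of the three subnetworks have error at most $\frac23\epsilon\|\delta\|$. Each coordinate of the median lies between the corresponding coordinates of these two. So the final error is at most $\sqrt2\cdot\frac23\epsilon\|\delta\|\le\epsilon\|\delta\|$. ∎

Theorems 2 and 4(b) give a worst-case lower bound of $\max(m,d-m)K\ge dK/2$ for error factor $0$. For $K\ge m$, Theorem 5(a) matches it in order. Thus, on strictly monotonic chains, the count of Basri and Jacobs has the right order for projecting and then flattening. Flattening alone is cheaper by a factor of order $d/m$.

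## 6. Chains That Are Not Monotonic

Basri and Jacobs treat a non-monotonic chain by cutting it into monotonic parts and enclosing each in a polytope. Their count is again at least $dK$ weights. We show that local conditions suffice for a bound independent of $d$.

**Theorem 6.** *Suppose each pair $S_k,S_{k+1}$ is a monotonic chain by itself. Suppose also that for each $k$ there are $f_k$ closed half-spaces whose intersection with $A_k$ contains $S_k$ and misses every $S_j$ with $|j-k|\ge2$. Then $\mathcal C$ is flattened by a network with seven hidden layers and $O(m(K+m+\sum_kf_k))$ non-zero parameters.*

*Proof.* Layer 1 applies a map $P:\mathbb R^d\to\mathbb R^{2m+1}$ from Lemma 1(a) that is injective on every $\operatorname{aff}(A_j\cup A_k)$. The image chain satisfies the same two hypotheses, and $\varphi$ remains affine on its segments. We work with this image, where an affine function costs $O(m)$ parameters. Let $h_k$ be the function that makes $S_k,S_{k+1}$ monotonic. As in Section 3, there are affine maps with $\ell_{k+1}=\ell_k+b_kh_k$ and $\ell_k=\varphi$ on $S_k$.

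**Sharing equations.** Let $E_k$ be the space of affine functions that vanish on $A_k$. Then $\dim E_k=m+1$ and $\dim(E_k\cap E_{k+1})\ge m$. We claim that some set of at most $K+m$ functions contains a basis of every $E_k$.

Write $E_{k,j}=E_k\cap\dots\cap E_j$. We maintain a basis of $E_k$ that contains a basis of each $E_{k,j}$ with $j\ge k$. One exists for $k=1$ because these spaces are nested. If $E_{k+1}=E_k$, keep the basis.

Otherwise keep the $m$ members that span $E_{k,k+1}$, and add a function from $E_{k+1,j}\setminus E_k$ with $j$ as large as possible. For $k<i\le j$, the space $E_{k,i}$ has codimension one in $E_{k+1,i}$, and the new function completes its basis. For $i>j$ the two spaces coincide. Each step adds at most one function, which proves the claim.

**Detecting segments.** Layer 2 computes the absolute values of these functions and the amount by which each half-space constraint is violated. Let $\pi_k$ be the sum of the $m+1+f_k$ quantities that belong to $S_k$. It vanishes on $S_k$ and is positive on $S_j$ for $|j-k|\ge2$. Layer 3 computes $\chi_k=[1-M\pi_k]_+$. For large $M$, compactness gives $\chi_k=1$ on $S_k$ and $\chi_k=0$ on all these $S_j$.

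**Flattening blocks.** Form the three families of blocks of Section 4. For a block $S_i,\dots,S_j$ and $i\le k<j$, let

$$\chi_k^+=\sum_{n=k+2}^{j}\chi_n,\qquad\chi_k^-=\sum_{n=i}^{k-1}\chi_n .$$

With $M'\ge\max_{\mathcal C}|h_k|$, layer 4 computes

$$H_k=[h_k+M'(\chi_k^+-\chi_k^-)]_+-M'\chi_k^+ .$$

On $S_{k+1},\dots,S_j$ we have $\chi_k^-=0$, and either $h_k\ge0$ or $\chi_k^+\ge1$. So $H_k=h_k$ there. On $S_i,\dots,S_k$ we have $\chi_k^+=0$, and either $h_k\le0$ or $\chi_k^-\ge1$. So $H_k=0$ there. Hence $F=\ell_i+\sum_{i\le k<j}b_kH_k$ equals $\varphi$ on the block.

Layer 5 computes $\operatorname{sw}(F,\,1-\sum_{n=i}^j\chi_n)$. By (5), this is $\varphi$ on the block and $0$ on the other blocks of its family. Layers 6 and 7 take the median of the three family sums.

Layers 1 to 3 have $O(m(K+m+\sum_kf_k))$ non-zero parameters. The remaining layers have $O(m^2)$ per block, and there are at most $3\lceil K/m\rceil$ blocks. ∎

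We can take $f_k\le2$ for every simple polygonal arc, and for the product of such an arc with a box. This covers a polygonal Swiss Roll with any number of turns. Strictly monotonic chains also have $f_k\le2$. By Theorem 2, the bound $O(m(K+m))$ is therefore optimal for the class $f_k\le2$ when $K\ge m$.

## 7. Discussion

A network that flattens a monotonic chain does not need to store the chain. A few linear measurements supply local coordinates, and $m+1$ more tell the network where those coordinates are valid. For $K\ge m$, the worst-case cost is $\Theta(mK)$ non-zero parameters in every ambient dimension. For separated monotonic chains, it is also $\Theta(\sqrt{mK})$ units.

Our savings use more than one hidden layer, and we have not determined the optimal number of parameters for a single layer. We do not know whether Theorem 3 holds without separation. Finally, several of our constants come from compactness. The weights may therefore be large, and the neighborhoods in Theorem 5 may be small. It would be interesting to find the cost of flattening when the weights are bounded and the noise has a prescribed size.
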